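\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\LARGE \bf A short proof of the stability of multi-scale
transportation networks with distributed dynamic tolls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the stability theorem of Maggistro and Como for
transportation networks with feedback tolls. The network has one origin, one
destination, increasing concave flow-density functions, and possibly cycles.
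Path preferences follow a perturbed best response that respects the link
capacities. Under continuous non-decreasing decentralized tolls, the flows
ultimately lie near a perturbed equilibrium, at a distance that vanishes with
the update rate of the preferences. This equilibrium tends to the Wardrop
equilibrium as the perturbation vanishes. The proof rests on two differential
inequalities, one for the excess mass on a set of links and one for the
potential of the routing game. We also prove that solutions exist from every
feasible initial condition, and that they are unique if the best response is
locally Lipschitz. An example shows that continuity of the tolls alone does
not ensure uniqueness.
\end{abstract}

\section{INTRODUCTION}

Tolls are a classical means of steering selfish drivers towards an efficient
use of a road network. The static theory \cite{Wardrop}, \cite{Beckmann}
describes the resulting equilibria, and the evolutionary theory
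\cite{Sandholm}, \cite{HofbauerSandholm} explains how drivers reach them when
traffic responds instantly to their choices. Como, Savla, Acemoglu, Dahleh,
and Frazzoli \cite{ComoSavla} gave the traffic its own dynamics and proved
stability on acyclic networks when path preferences change slowly. Maggistro
and Como \cite[Theorem 3]{MaggistroComo} announced the extension to networks
with cycles and flow-dependent tolls. The only proof of this extension known
to us is in their journal paper \cite{ComoMaggistro}. It assumes twice
continuously differentiable flow-density functions, Lipschitz tolls, and
strictly positive initial preferences.

In this paper we prove the stability theorem directly, under the hypotheses
of \cite{MaggistroComo}, which include none of these three restrictions. One
clause of the statement, uniqueness of trajectories, needs a regularity
property of the best response that is taken for granted in
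\cite{MaggistroComo}. We prove that clause for locally Lipschitz best
responses and show that it can fail otherwise. All other conclusions hold for
every solution, whether or not it is unique.

The proofs in \cite{ComoSavla} and \cite{ComoMaggistro} are singular
perturbation arguments. They proceed through a series of estimates involving
an $\ell_1$ distance between the actual densities and those prescribed by the
current preferences. In \cite{ComoSavla} this distance is weighted along a
topological order of the graph. We keep the division into a traffic step and
a preference step, and reduce each to one inequality. For the traffic, we
observe that every nonempty set of links contains a link that sends a fixed
fraction of its outflow out of the set, whatever the (positive) preferences
are. The most overloaded set therefore always drains, which bounds the
densities and the tracking error at once. For the preferences, convexity
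removes the gradient of the perturbation from the derivative of the
potential. As a result, the stability proof needs no preliminary bound on the
densities, no bound on that gradient along trajectories, no lower bound on
the individual routing fractions, and no derivative of the costs.

Two ideas come from elsewhere. Our Lyapunov function for the traffic depends
on partial sums of sorted coordinates. Hendrickx and Tsitsiklis
\cite{Hendrickx} combined such sums, geometrically weighted, with a cut
condition to study time-varying consensus. Sorting avoids the fixed ordering
of the links that a common linear Lyapunov function would require
\cite[Proposition 2]{Wiersdalen}. For the preferences we use the standard
perturbed potential \cite{Beckmann}, \cite{HofbauerSandholm}, and estimate it
as in the analysis of the Frank--Wolfe method \cite{FrankWolfe}. See
\cite{Jacimovic} and \cite{Diakonikolas} for that analysis in continuous
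time, and \cite{Lavigne} for its connection with learning in games.

Section \ref{sec:model} recalls the model and Section \ref{sec:main} states
the results. Section \ref{sec:proof} proves the theorem. Section
\ref{sec:example} gives the example of non-uniqueness, and Section
\ref{sec:end} concludes.

\subsection{Notation}
A prime on a vector or matrix denotes transposition, $\mathbf 1$ is the
all-one vector, and $\delta^{(i)}$ is the $i$th unit vector. Vector
inequalities hold entrywise, and $\|\cdot\|$ is the Euclidean norm. We write
$\mathcal S(\Pa)$ for the probability simplex over a finite set $\Pa$.
Interiors, boundaries, and gradients $\tilde\nabla$ on this simplex are taken
within the hyperplane $\mathbf 1'z=1$. A property holds \emph{eventually} if
it holds for all sufficiently large times.

\section{MODEL DESCRIPTION}\label{sec:model}

\subsection{Network characteristics}
The model is that of \cite{MaggistroComo}. Let $(\mathcal V,\E)$ be a finite
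directed multi-graph with node-link incidence matrix $B$, in which link $e$
goes from $\theta_e$ to $\kappa_e\ne\theta_e$. Fix an origin $o$ and a
destination $d\neq o$. Let $\Pa$ be the set of $o$-$d$ paths with no repeated
node, and $A\in\{0,1\}^{\E\times\Pa}$ the link-path incidence matrix. Every
link is assumed to lie on such a path, so that no link enters $o$ or leaves
$d$. Put $n=|\E|$ and $N=|\Pa|$.

The density $x_e\geq0$ on link $e$ determines its outflow $f_e=\mu_e(x_e)$.
Each $\mu_e$ is continuously differentiable, strictly increasing, and
strictly concave, with $\mu_e(0)=0$ and $\mu_e'(0)<\infty$. Hence
\[
0<\mu_e'\le M:=\max_{j\in\E}\mu_j'(0).
\]
The capacity $C_e=\sup\mu_e$ may be finite or infinite, and
$\F=\prod_e[0,C_e)$ is the set of feasible flows. The delay is
$T_e(s)=\mu_e^{-1}(s)/s$ for $0<s<C_e$, with $T_e(0)=1/\mu_e'(0)$ and
$T_e(s)=+\infty$ for $s\ge C_e$. It is continuous and strictly increasing on
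$[0,C_e)$, and it diverges at $C_e$ if $C_e$ is finite.

\subsection{Path choice and traffic dynamics}
Traffic enters at $o$ at unit rate. A path preference
$z\in\mathcal S(\Pa)$ prescribes the flow $f^z=Az$, and the feasible
preferences form the convex set $Z=\{z\in\mathcal S(\Pa):Az\in\F\}$.

Link $e$ carries a continuous toll $w_e:[0,C_e)\to\R_+$. We assume that the
perceived cost
\[
c_e=T_e+w_e
\]
is strictly increasing, and write $c(f)=(c_e(f_e))_{e\in\E}$. This covers the
non-decreasing tolls of \cite{MaggistroComo}.

An \emph{admissible perturbation} is a strictly convex function
$h:Z_h\to\R$, where $Z_h\subseteq Z$ is closed and convex with nonempty
interior, such that $h$ is twice differentiable on $\inte Z_h$ and
$\|\tilde\nabla h(z)\|\to\infty$ as $z\to\partial Z_h$. The perturbed best
response is
\begin{equation}\label{eq:br}
F^h(f)=\argmin_{\alpha\in Z_h}\{c(f)'A\alpha+h(\alpha)\},\qquad f\in\F.
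\end{equation}
It is a continuous map from $\F$ to $\inte Z_h$.\footnote{This is standard.
Let a closed convex function be strictly convex and differentiable on the
nonempty interior of its domain, with gradient norm diverging at the
boundary. Then its gradient is a homeomorphism from that interior onto the
interior of the domain of the conjugate \cite[Theorem 26.5]{Rockafellar}. For
the closure of $h$ the latter is the whole space, since $Z_h$ is bounded. So
$F^h(f)$ is the image under $(\tilde\nabla h)^{-1}$ of the projection of
$-A'c(f)$ on $\mathbf 1^\perp$.}

At each node other than $d$, traffic splits among the outgoing links in the
proportions
\[
G_e(z)=\frac{f^z_e}{\sum_{j:\theta_j=\theta_e}f^z_j},
\]
or uniformly if the denominator is zero. Let $R_{je}(z)=G_e(z)$ if
$\kappa_j=\theta_e$, and $R_{je}(z)=0$ otherwise. The matrix $R(z)$ is
nonnegative, with row sums at most one. The net inflow to link $e$ is
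\[
H_e(f,z)=G_e(z)\delta^{(o)}_{\theta_e}+\sum_{j\in\E}R_{je}(z)f_j-f_e .
\]
Since $Bf^z=\delta^{(o)}-\delta^{(d)}$, we have $H(f^z,z)=0$, and so
\begin{equation}\label{eq:H}
H(f,z)=(R(z)'-I)(f-f^z).
\end{equation}
For an update rate $\eta>0$, the coupled dynamics are
\begin{equation}\label{eq:sys}
\dot z=\eta\,(F^h(f)-z),\qquad \dot x=H(f,z),\qquad f=\mu(x).
\end{equation}

A \emph{solution} is a locally absolutely continuous map
$(z,x):[0,\infty)\to Z\times\R_+^\E$ that satisfies \eqref{eq:sys} almost
everywhere. For $t>s\geq0$, integrating the first equation gives
\begin{equation}\label{eq:avg}
z(t)=e^{-\eta(t-s)}z(s)+\big(1-e^{-\eta(t-s)}\big)\bar\alpha,
\end{equation}
where $\bar\alpha\in\inte Z_h$ is a weighted average of $F^h(f)$ over
$[s,t]$. In particular $z(t)>0$ for $t>0$. As $G$ is smooth at positive $z$,
solutions are continuously differentiable for $t>0$.

\section{MAIN RESULTS}\label{sec:main}

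\begin{Definition}(Social optimum).
The social optimum $f^*$ is the minimizer of the total latency
$\mathcal L(f)=\sum_ef_eT_e(f_e)$ subject to $f\ge0$ and
$Bf=\delta^{(o)}-\delta^{(d)}$.
\end{Definition}

\begin{Definition}(Wardrop equilibrium).
A flow $f^{(w)}=Az$ with $z\in Z$ is a Wardrop equilibrium if $z$ is
supported on the paths $p$ of least cost $(A'c(f^{(w)}))_p$. Equivalently,
\begin{equation}\label{eq:wardrop}
c(f^{(w)})'(A\alpha-f^{(w)})\ge0\qquad\forall\alpha\in\mathcal S(\Pa).
\end{equation}
\end{Definition}

There is exactly one Wardrop equilibrium. The classical argument is included
in Section \ref{sec:limit}.

\begin{Theorem}\label{thm:main}
Let the network, the tolls, and the admissible perturbation $h$ be as in
Section \ref{sec:model}.
\begin{enumerate}
\item[(i)] For every $\eta>0$ and every $(z(0),x(0))\in Z\times\R_+^\E$,
system \eqref{eq:sys} has a solution. The solution is unique if $F^h$ is
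locally Lipschitz on $\F$.
\item[(ii)] There is a unique $z^h\in Z_h$ with $z^h=F^h(Az^h)$. Let
$f^{(h)}=Az^h$. There is a non-decreasing function
$\delta:(0,\infty)\to\R_+$, with $\delta(\eta)\to0$ as $\eta\to0$, such that
for every $\eta>0$ every solution satisfies
\begin{equation}\label{eq:main}
\limsup_{t\to\infty}\|f(t)-f^{(h)}\|\le\delta(\eta).
\end{equation}
\item[(iii)] Let $h_k$ be admissible perturbations such that
$\|h_k\|_\infty:=\sup_{Z_{h_k}}|h_k|\to0$ and $Z_{h_k}\to\overline Z$ in the
Hausdorff metric. Then $f^{(h_k)}\to f^{(w)}$.
\end{enumerate}
\end{Theorem}

\begin{Remark}\label{rem:unique}
In \cite{MaggistroComo}, uniqueness is stated without a condition, after the
assertion that $F^h$ is differentiable. The corresponding assertion in
\cite{ComoSavla} and \cite{ComoMaggistro} is continuous differentiability,
which is stronger than the local Lipschitz property. Such regularity does not
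follow from continuity and monotonicity of the tolls, and Section
\ref{sec:example} shows that uniqueness does not follow either. The condition
in (i) holds, for instance, for the logit response with twice continuously
differentiable $\mu_e$ and locally Lipschitz $w_e$. Parts (ii) and (iii) do
not use it.
\end{Remark}

\begin{Corollary}
Theorem \ref{thm:main} applies to the marginal cost tolls
$w_e(s)=sT_e'(s)$, with $w_e(0)=0$, and for these tolls $f^{(w)}=f^*$.
\end{Corollary}

\begin{proof}
Here $w_e\geq0$, and $c_e=(\mu_e^{-1})'$ is continuous and strictly
increasing. Moreover $c=\nabla\mathcal L$, so by \eqref{eq:wardrop} and
strict convexity $f^{(w)}$ is the only minimizer of $\mathcal L$ on $AZ$. Any
unit $o$-$d$ flow of finite latency decomposes as an element of $AZ$ plus
nonnegative flows on cycles. Removing a nonzero cycle flow strictly lowers
$\mathcal L$.
\end{proof}

\section{PROOF OF THEOREM \ref{thm:main}}\label{sec:proof}

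The first two subsections prove the stability statement (ii). The last two
prove (iii) and (i).

\subsection{Traffic dynamics}

We start with the only combinatorial fact that we need.

\begin{Lemma}\label{lem:cut}
For every positive $z\in\mathcal S(\Pa)$ and every nonempty $S\subseteq\E$,
some $j\in S$ satisfies $\sum_{e\in S}R_{je}(z)\le1-1/N$.
\end{Lemma}

\begin{proof}
Among the paths that meet $S$, choose $p$ with the largest $z_p$, and let $j$
be its last link in $S$. If $\kappa_j=d$, the sum is zero. Otherwise, let
$\sigma$ be the total of $f^z_e$ over the links $e\in S$ leaving $\kappa_j$.
Each path uses at most one of these links and $p$ uses none, so
$\sigma\le(N-1)z_p$. Since $p$ does leave $\kappa_j$, the sum is at most
$\sigma/(\sigma+z_p)\le1-1/N$.
\end{proof}

In the next lemma, $a$ plays the role of an excess density and $b$ that of
the corresponding excess flow.

\begin{Lemma}\label{lem:drain}
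For $t\ge t_0$, let $z(t)\in\mathcal S(\Pa)$ be positive and let
$a(t),b(t)\in\R^\E$, with $a$ continuously differentiable. Suppose that, for
some $\varepsilon\ge0$ and $\varphi:(0,\infty)\to(0,\infty)$,
\begin{equation}\label{eq:ineq}
\dot a\le(R(z)'-I)b+\varepsilon\mathbf 1,
\end{equation}
and that, for all $e\in\E$ and $s>0$,
\begin{equation}\label{eq:sector}
a_e\ge s\Rightarrow b_e\ge\varphi(s),\qquad
a_e\le s\Rightarrow b_e\le Ms .
\end{equation}
If $s_1,\dots,s_{n+1}>0$ satisfy
\begin{equation}\label{eq:levels}
\varphi(s_k)>nN(Ms_{k+1}+\varepsilon),\qquad k=1,\dots,n,
\end{equation}
then eventually $a_e\le s_1$ for all $e\in\E$.
\end{Lemma}

\begin{proof}
Define
\[
V=\max_{S\subseteq\E}V_S,\qquad
V_S=\sum_{e\in S}a_e-\sum_{k=1}^{|S|}s_k ,
\]
so that $V\ge V_\emptyset=0$. Suppose that $V(t)>0$. Let $S$ attain the
maximum at time $t$, and let $k=|S|\geq1$. Neither removing a link from $S$
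nor adding one can increase $V_S$. Hence
\[
a_j\ge s_k\quad(j\in S),\qquad a_j\le s_{k+1}\quad(j\notin S).
\]
Put $r_j=\sum_{e\in S}R_{je}(z)\in[0,1]$. Summing \eqref{eq:ineq} over $S$
and then using \eqref{eq:sector} and Lemma \ref{lem:cut}, we get
\begin{align*}
\dot V_S&\le-\sum_{j\in S}(1-r_j)b_j+\sum_{j\notin S}r_jb_j+n\varepsilon\\
&\le-\varphi(s_k)/N+nMs_{k+1}+n\varepsilon\le-\gamma .
\end{align*}
By \eqref{eq:levels}, $\gamma>0$ can be chosen independent of $k$ and $t$.

The function $V$ is locally Lipschitz. If it is differentiable at $t>t_0$,
then $\dot V(t)=\dot V_S(t)$, because $V-V_S$ has a minimum there. Thus
$\dot V\le-\gamma$ almost everywhere on $\{V>0\}$, so $V$ reaches zero in
finite time and stays there. From then on, $a_e-s_1=V_{\{e\}}\le0$.
\end{proof}

\begin{Proposition}\label{prop:track}
There are constants $K,L$ and a compact set $Q\subset\F$, independent of
$\eta$ and of the solution, with the following properties.
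\begin{enumerate}
\item[(a)] If $\eta\le K^{-n}$, then eventually $f,f^z\in Q$ and
$\|f-f^z\|_\infty\le MK^n\eta$.
\item[(b)] For every $\eta>0$, eventually $\|f\|_\infty\le L$.
\end{enumerate}
\end{Proposition}

\begin{proof}
(a) Since $Z_h$ is a compact subset of $Z$, there is $\rho>0$ with
$(A\alpha)_e<\mu_e(\rho)$ for all $\alpha\in Z_h$ and $e\in\E$. Set
\begin{gather*}
m=\min_e\mu_e'(\rho+1),\qquad Q=\prod_e[0,\mu_e(\rho+1)],\\
K=2nN(M+1/m)/m>1 .
\end{gather*}
By \eqref{eq:avg}, $z(t)$ approaches $Z_h$, so eventually
$x^z_e:=\mu_e^{-1}(f^z_e)\le\rho$ for all $e$. Since
$|\dot f^z_e|\le\eta$, we then have $|\dot x^z_e|\le\eta/m$.

For either choice of sign, take
\[
(a,b)=\pm(x-x^z,\ f-f^z).
\]
By \eqref{eq:H}, condition \eqref{eq:ineq} holds with $\varepsilon=\eta/m$.
Condition \eqref{eq:sector} holds with $\varphi(s)=m\min\{s,1\}$, because
$0<\mu_e'\le M$ everywhere and $\mu_e'\ge m$ on $[0,\rho+1]$. The numbers
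$s_k=K^{n+1-k}\eta$ lie in $[\eta,1]$, so
\[
\varphi(s_k)=mKs_{k+1}\geq2nN(Ms_{k+1}+\varepsilon).
\]
Lemma \ref{lem:drain} shows that eventually
$\|x-x^z\|_\infty\le K^n\eta\le1$. Both claims follow.

(b) Only links of infinite capacity need a bound, so suppose that there are
some. Take $(a_e,b_e)=(x_e,f_e)$ on these links and $(a_e,b_e)=(0,0)$ on the
others. Then \eqref{eq:ineq} and \eqref{eq:sector} hold with
\[
\varepsilon=1+\sum_{j:C_j<\infty}C_j,\qquad
\varphi=\min_{e:C_e=\infty}\mu_e .
\]
As $\varphi$ is unbounded, we can set $s_{n+1}=1$ and choose $s_n,\dots,s_1$
in turn to satisfy \eqref{eq:levels}. By Lemma \ref{lem:drain}, eventually
$f_e\le Ms_1$ whenever $C_e=\infty$.
\end{proof}

\subsection{Path preference dynamics}

For $y\in\F$ and $\alpha\in Z_h$, define
\[
D(y)=\sum_{e\in\E}\int_0^{y_e}c_e(s)\,ds,\qquad
\Theta(\alpha)=D(A\alpha)+h(\alpha).
\]
Both functions are strictly convex, and $\nabla D=c$. For $y,\bar y\in\F$,
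let
\begin{align*}
\Delta(y,\bar y)&=D(y)-D(\bar y)-c(\bar y)'(y-\bar y)\\
&=\sum_{e\in\E}\int_{\bar y_e}^{y_e}\big(c_e(s)-c_e(\bar y_e)\big)\,ds .
\end{align*}
Each summand vanishes at $y_e=\bar y_e$ and strictly increases as $y_e$ moves
away from $\bar y_e$. Hence, for fixed $\bar y$,
\begin{equation}\label{eq:breg}
\Delta(y,\bar y)\to0\quad\Longrightarrow\quad y\to\bar y .
\end{equation}

The continuous map $\alpha\mapsto F^h(A\alpha)$ sends the compact convex set
$Z_h$ into itself, so it has a fixed point $z^h$ by Brouwer's theorem. Let
$f^{(h)}=Az^h$. For $\alpha\in Z_h$, \eqref{eq:br} gives
$h(\alpha)-h(z^h)\ge-c(f^{(h)})'(A\alpha-f^{(h)})$, that is,
\begin{equation}\label{eq:gap}
\Theta(\alpha)-\Theta(z^h)\ge\Delta(A\alpha,f^{(h)})\geq0 .
\end{equation}
Thus every fixed point minimizes $\Theta$, and $z^h$ is unique.

Consider a solution with $\eta\le K^{-n}$. Eventually $f\in Q$, so by
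\eqref{eq:avg} $z(t)$ approaches the convex hull of $F^h(Q)$. This hull is a
compact subset of $\inte Z_h$. Hence eventually $z\in\inte Z_h$, and, writing
$\alpha=F^h(f)$,
\begin{align*}
\frac1\eta\frac{d}{dt}\Theta(z)
&\le c(f^z)'A(\alpha-z)+h(\alpha)-h(z)\\
&\le c(f^z)'A(z^h-z)+h(z^h)-h(z)\\
&\qquad+\big(c(f^z)-c(f)\big)'A(\alpha-z^h)\\
&\le\Theta(z^h)-\Theta(z)+\|c(f^z)-c(f)\|_1 .
\end{align*}
The first inequality is the convexity of $h$. The second compares the
minimizer $\alpha$ with $z^h$ in \eqref{eq:br}. The third uses the convexity
of $D$ and $\|A(\alpha-z^h)\|_\infty\le1$.

Let $\omega(s)$ be the maximum of $\|c(y)-c(\bar y)\|_1$ over $y,\bar y\in Q$
with $\|y-\bar y\|_\infty\le s$. It is non-decreasing and tends to zero with
$s$. By Proposition \ref{prop:track}(a), the last term above is eventually at
most $\omega(MK^n\eta)$. Integrating the differential inequality and using
\eqref{eq:gap}, we obtain
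\begin{equation}\label{eq:slow}
\limsup_{t\to\infty}\Delta(f^{z(t)},f^{(h)})\le\omega(MK^n\eta).
\end{equation}

Now define $\delta(\eta)$ as the supremum of the left side of \eqref{eq:main}
over all solutions with update rate in $(0,\eta]$. This function is
non-decreasing, and it is finite by Proposition \ref{prop:track}(b). It tends
to zero with $\eta$ by \eqref{eq:slow}, \eqref{eq:breg}, and Proposition
\ref{prop:track}(a). This proves (ii).

\subsection{Vanishing perturbations}\label{sec:limit}

We first recall why $f^{(w)}$ exists and is unique. The function $D$ extends
continuously to $\overline\F$, with values in $[0,\infty]$. So $D(A\,\cdot)$
attains a finite minimum on $\overline Z$, say at $\zeta$. Fix $z\in Z$ and
put $\zeta_s=\zeta+s(z-\zeta)$, which lies in $Z$ for $0<s\le1$. If
$(A\zeta)_e=C_e$ for some $e$, then
\[
\frac{d}{ds}D(A\zeta_s)=c(A\zeta_s)'A(z-\zeta)\to-\infty
\quad\text{as }s\downarrow0,
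\]
since the terms of saturated links tend to $-\infty$ and the others stay
bounded. This contradicts minimality, so $\zeta\in Z$. As $Z$ is open in the
simplex, \eqref{eq:wardrop} is the necessary and sufficient condition for a
minimum of $D$ on $AZ$. Hence $f^{(w)}=A\zeta$ is a Wardrop equilibrium, and
it is the only one by strict convexity.

To prove (iii), choose $\alpha_k\in Z_{h_k}$ with $\alpha_k\to\zeta$. By
\eqref{eq:wardrop}, and since $z^{h_k}$ minimizes $D(A\,\cdot)+h_k$,
\begin{align*}
\Delta(f^{(h_k)},f^{(w)})&\le D(f^{(h_k)})-D(f^{(w)})\\
&\le D(A\alpha_k)-D(A\zeta)+2\|h_k\|_\infty\to0 .
\end{align*}
The claim follows from \eqref{eq:breg}.

\subsection{Existence and uniqueness of solutions}

Some care is needed only because $G$ may be discontinuous at $z(0)$. Suppose
first that $z(0)>0$. Extend each $\mu_e$ by zero to negative arguments. The
vector field is then continuous on $\{z>0,\ \mathbf 1'z=1\}\times\R^\E$, and
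Peano's theorem gives a maximal solution. By \eqref{eq:avg}, $z(t)\in Z$ and
$z(t)\ge e^{-\eta t}z(0)$. Also $x\ge0$, since $\dot x_e\ge0$ whenever
$x_e\le0$, and $\mathbf 1'\dot x\le1$. On bounded time intervals the solution
therefore stays in a compact part of the domain, so it is global.

For general $z(0)\in Z$, approximate $z(0)$ by positive elements of $Z$.
Since $0\le G\le\mathbf 1$, the corresponding solutions are uniformly bounded
and uniformly Lipschitz on bounded intervals. By the Arzel\`a--Ascoli
theorem, a subsequence converges locally uniformly. The limit satisfies the
equation for $z$, so by \eqref{eq:avg} $z(t)$ is positive and feasible for
$t>0$. As $G$ is continuous at such points, dominated convergence gives the
equation for $x$ in integral form.

Finally, let $F^h$ be locally Lipschitz, and let $(z,x)$ and
$(\tilde z,\tilde x)$ be solutions with the same initial condition. Fix a
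bounded interval $[0,t_1]$ and put
$u(t)=\max_{s\le t}\|x(s)-\tilde x(s)\|$. On this interval the entries of
$F^h$ are bounded away from zero along both solutions. Integrating the
equation for $z$ gives constants $k_1,k_2>0$ such that
\[
z(t),\tilde z(t)\ge k_1t\,\mathbf 1,\qquad
\|z(t)-\tilde z(t)\|_1\le k_2\,t\,u(t).
\]
Since $|\partial G_e/\partial z_p|\le1/\min_qz_q$, the factors $t$ cancel,
and
\[
\|G(z(t))-G(\tilde z(t))\|_\infty\le(k_2/k_1)\,u(t).
\]
The equation for $x$ now gives $u(t)\le k_3\int_0^tu(s)\,ds$ for a constant
$k_3$. By Gronwall's inequality $u=0$, and hence also $z=\tilde z$. This
proves (i) and completes the proof of Theorem \ref{thm:main}.

\section{AN EXAMPLE OF NON-UNIQUENESS}\label{sec:example}

This section justifies Remark \ref{rem:unique}. It is not used in the proof
of the theorem.

\begin{Proposition}
For every $\eta>0$ there are a network, an admissible perturbation, and
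continuous non-decreasing tolls for which \eqref{eq:sys} has two solutions
with the same initial condition.
\end{Proposition}

\begin{proof}
Take three nodes $o,v,d$, with link $1$ from $o$ to $v$, parallel links $2$
and $3$ from $v$ to $d$, and link $4$ from $o$ to $d$. Order the paths as
$(1,2)$, $(1,3)$, $(4)$. Let $\mu_e(s)=2(1-e^{-s})$ on all links, so that
$Z=\mathcal S(\Pa)$. Put $z^\circ=\mathbf 1/3$, $f^\circ=Az^\circ$,
$x^\circ=\mu^{-1}(f^\circ)$, $r=1/10$, and
\[
U=\begin{pmatrix}-1&0\\-2&1\\3&-1\end{pmatrix}.
\]
The ellipse $Z_h=\{z^\circ+U\xi:\|\xi\|\le r\}$ lies in $Z$, since
$r\sqrt{10}<1/3$. An admissible perturbation on it is
\[
h(\alpha)=-\sqrt{r^2-\|\xi\|^2}-T(f^\circ)'A\alpha,
\qquad\alpha=z^\circ+U\xi .
\]
If link $2$ has toll $\tau$ and the other links are free, the best response
is $z^\circ-rUq/\sqrt{1+\|q\|^2}$, where
\[
q=U'A'\big(T(f)-T(f^\circ)\big)-(\tau,0)'.
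\]
For $\tau=0$, the point $(z^\circ,x^\circ)$ is an equilibrium.

Now impose the time-dependent toll $\tau=t$, and solve the resulting smooth
system from $(z^\circ,x^\circ)$. Both $\dot z$ and $\dot x$ vanish at $t=0$,
so $z-z^\circ$ and $x-x^\circ$ are $O(t^2)$. Substituting these bounds into
the equations gives
\[
z=z^\circ+\sigma\,(-1,-2,3)'+O(t^3),\qquad x=x^\circ+O(t^3),
\]
with $\sigma=\eta rt^2/2$. Hence
$G_2(z)=z_1/(z_1+z_2)=1/2+3\sigma/4+O(t^3)$, and
\[
\dot x_2=G_2(z)f_1-f_2=\eta rt^2/4+O(t^3).
\]
So $f_2(t)$ increases strictly from $1/3$ on some interval $[0,t_1]$.

Define $w_2$ on $[1/3,f_2(t_1)]$ by $w_2(f_2(t))=t$, and extend it by
constants on both sides. Set the other tolls to zero. These tolls are
continuous, nonnegative, and non-decreasing. With them, the trajectory just
constructed solves \eqref{eq:sys} on $[0,t_1]$, and it extends to all times
by Theorem \ref{thm:main}(i). Since $w_2(1/3)=0$, the constant trajectory
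$(z^\circ,x^\circ)$ is a second solution.
\end{proof}

\section{CONCLUSIONS}\label{sec:end}

The stability theorem of \cite{MaggistroComo} follows from two facts. Routing
induced by path preferences drains every set of links, so for small $\eta$
the flows ultimately follow the preferences with an error of order $\eta$.
The potential gap of the preferences then decays exponentially, up to the
resulting error in the costs. Continuity and monotonicity of the tolls
suffice for this, and further regularity matters only for uniqueness of
trajectories. Our tracking constant $MK^n$ grows at least exponentially with
the number of links, and we have not tried to optimize it.

\end{document}
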